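# On the Absence of Bad Local Minima in Affine VAEs: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Although the energy of a variational autoencoder (VAE) with affine encoder and decoder is non-convex, each of its local minima is known to be global. As the decoder variance vanishes, these minima also reconstruct the data with the fewest possible latent dimensions. The established route to these facts eliminates the encoder, compares the result with the probabilistic PCA likelihood, and then invokes a separate analysis of that likelihood. We give a short proof that works on the VAE energy itself. After a planar rotation shows that the decoder columns are orthogonal, the normal equations show in one line that the nonzero ones are eigenvectors of the data covariance, and one scalar derivative shows that they are the leading ones. The proof uses no matrix inverse, determinant, singular value decomposition or Hessian. It covers singular covariances, repeated eigenvalues and every latent dimension without separate cases.

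## 1. Introduction

Let $x\in\mathbb R^d$ be drawn from a probability measure $\mu_{gt}$, possibly concentrated on a set of much lower dimension. A VAE (Kingma & Welling, 2014; Rezende et al., 2014) represents $x$ by a random code $z\in\mathbb R^\kappa$, trading reconstruction error against divergence from a standard Gaussian prior. Anonymous (2019) say that the regularization is *balanced* when two requirements hold together:

(i) the reconstruction error vanishes, and

(ii) no more latent dimensions carry information about $x$ than (i) requires.

Their Theorem 1 concerns the affine Gaussian VAE. It asserts that all local minima are global for any fixed decoder variance $\gamma$, and that for data in a low-dimensional affine space these minima become balanced as $\gamma\to0$. This is the theorem we reprove.

Earlier treatments pass through probabilistic PCA (pPCA), whose stationary points were analyzed by Tipping & Bishop (1999). Dai et al. (2018) minimize out the encoder and compare the remaining cost with pPCA through Hadamard's inequality. The extended version of that work adds the statement about local minima for a fixed decoder bias (Dai et al., 2017, Section 2). Independently, Lucas et al. (2019) argue by rotating the decoder that the VAE has no local optima beyond those of pPCA. Their argument, combined with that of Tipping & Bishop, is the simplest earlier proof we know. Relatedly, Rolínek et al. (2019) prove decoder orthogonality for a surrogate objective, and Wang & Ziyin (2022) compute the global minima of a more general linear model.

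Section 2 states the theorem, and Section 3 explains which parts of the earlier route can be dropped and which ideas we inherit. The complete proof is in the supplementary section after the references.

## 2. Global Optimality and Balance at Every Local Minimum

The decoder is $\mathcal N(Wz+b,\gamma I)$, where $W$ has columns $w_1,\dots,w_\kappa$. The encoder is $\mathcal N(y,\mathrm{diag}[s^2])$, with mean $y=W_zx+b_z$ and variances $s_k^2>0$. Let

$$R\triangleq\mathbb E\|x-Wz-b\|^2$$

denote the reconstruction error, averaged over both the data and the encoder noise. The energy, equation (3) of Anonymous (2019), is

$$\mathcal L=\frac R\gamma+d\log\gamma+\mathbb E\|y\|^2+\sum_{k=1}^\kappa\left(s_k^2-\log s_k^2\right).\tag{1}$$

We assume only that $x$ has finite second moments, without which (1) is identically infinite. Let $m$ and $C$ be the mean and covariance of $x$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C$, and put $\lambda_k=0$ for $k>d$. Dimension $k$ is called *active* if $y_k$ is not almost surely constant, that is, if $z_k$ carries information about $x$.

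**Theorem 1.** *Fix $\gamma>0$ and put $\tau_k=\max(\lambda_k,\gamma)$.*

*(a) The energy (1) attains its minimum over $\{W,b,W_z,b_z,s^2\}$, and every local minimum is global. At any such point, after reordering the latent dimensions,*

$$\|w_k\|^2=\tau_k-\gamma,\qquad s_k^2=\frac{\gamma}{\tau_k},\qquad \mathbb E y_k=0,\qquad \mathbb E y_k^2=1-s_k^2,\qquad R=\operatorname{tr}C-\sum_{k=1}^\kappa(\tau_k-\gamma).\tag{2}$$

*(b) Suppose that the affine hull of the support of $\mu_{gt}$ has dimension $r\le\kappa$, and that $\gamma<\lambda_r$ (no restriction if $r=0$). Then every local minimum has $R=r\gamma$ and exactly $r$ active dimensions, with $s_k^2=\gamma/\lambda_k$. The other dimensions have $w_k=0$, $s_k^2=1$ and $y_k=0$ almost surely. Any parameters with fewer than $r$ active dimensions have $R\ge\lambda_r$.*

Part (b) is balanced regularization in quantitative form. As $\gamma\to0$ the error vanishes, $r$ latent dimensions become deterministic functions of $x$, and the others remain equal to the prior. No smaller number of active dimensions would suffice. The last assertion also shows that the condition $\kappa\ge r$, implicit in the original statement, is necessary.

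## 3. Bypassing Probabilistic PCA

The route through pPCA has three stages. The direct proof removes the first and replaces the other two by short calculations.

**Eliminating the Encoder:** Solving for the optimal encoder at a general decoder produces a cost involving $(\gamma I+WW^\top)^{-1}$, which is then related to the pPCA log-determinant. We never form either cost. We need the optimal encoder only after the decoder columns are known to be orthogonal, and it is then a scalar division in each coordinate.

**Excluding Non-Orthogonal Decoders:** Lucas et al. (2019) move the right singular vectors of $W$ towards the identity by a rotation of the whole latent space. Hadamard's inequality compares the two ends of such a path, but excluding a local minimum requires descent arbitrarily near its start. We rotate just two coordinates. The energy is then a strictly concave function of one squared column norm, so descent is immediate (Step 1).

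**Analyzing the pPCA Landscape:** The reduction still leaves a non-convex problem. Tipping & Bishop (1999) solve its stationarity equation by a singular value decomposition, optimize the likelihood over the retained eigenvalues, and examine the stability of the other solutions. Here the eigenvector equation is the single line (6), and one derivative treats zero and nonzero columns alike (Step 3). All local minima then have the same energy, so no comparison among stationary points and no global lower bound is needed.

## 4. Discussion

The contribution is the shorter argument. The theorem and the form of the optimal solution are due to the works cited above, and several ingredients are also inherited. Latent rotations are used by Lucas et al. (2019) and by Rolínek et al. (2019), who, as we recall, also rotate a pair of columns to improve Hadamard's inequality locally. Optimizing the encoder variances while keeping the encoder mean appears in Koehler et al. (2022). Perturbing a column towards an unused eigenvector goes back to Baldi & Hornik (1989) and Tipping & Bishop (1999).

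The supplement of Anonymous (2019) was not available to us. The comparison in Section 3 rests on the arguments outlined in the main texts of Dai et al. (2017) and Lucas et al. (2019), and on our recollection of the appendix of Tipping & Bishop (1999). The proof below relies on none of these works.

## Supplementary: Proof of Theorem 1

Divide $x$, $W$ and $b$ by $\sqrt\gamma$, and multiply $W_z$ by $\sqrt\gamma$. This shifts $\mathcal L$ by a constant and preserves every claim, so we may assume $\gamma=1$.

Regard $y$ as a point of the finite-dimensional space of affine maps modulo almost sure equality, with norm $(\mathbb E\|y\|^2)^{1/2}$. The map $(W_z,b_z)\mapsto y$ is a linear surjection, hence continuous and open, so taking $y$ as the variable preserves local minima.

Put $\rho=x-b-Wy$ and $t_k=1+\|w_k\|^2$. Averaging over the encoder noise gives $R=\mathbb E\|\rho\|^2+\sum_k s_k^2\|w_k\|^2$, and therefore

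$$\mathcal L=\mathbb E\|\rho\|^2+\mathbb E\|y\|^2+\sum_k\left(t_ks_k^2-\log s_k^2\right).\tag{3}$$

Each of these terms is nonnegative. An upper bound on $\mathcal L$ thus confines each $s_k^2$ to a compact subinterval of $(0,\infty)$, and then bounds $W$, $y$, $\rho$ and $b=\mathbb E[x-Wy-\rho]$. Sublevel sets are therefore compact, so a global minimum exists.

Now fix any local minimum. Differentiating in $s_k^2$ gives $s_k^2=1/t_k$, and with this choice the $k$-th summand in (3) equals $1+\log t_k$.

**Step 1: The columns are orthogonal.** For $j\ne k$, replace $(w_j,w_k)$ by

$$(w_j\cos\alpha+w_k\sin\alpha,\;-w_j\sin\alpha+w_k\cos\alpha).$$

Rotate $(y_j,y_k)$ in the same way, and maintain $s_i^2=1/t_i$ for all $i$. This leaves $Wy$, $\|y\|$ and $c=t_j+t_k$ unchanged, so along the path

$$\mathcal L=\text{const}+\log t_j+\log(c-t_j).$$

This is strictly concave in $t_j$, so it has no local minimum on an open interval of values of $t_j$. If $dt_j/d\alpha|_{\alpha=0}=2w_j^\top w_k$ were nonzero, small angles would sweep out such an interval around the initial value, a contradiction. Hence $w_j^\top w_k=0$.

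**Step 2: The nonzero columns are eigenvectors.** Stationarity of (3) in $b$, $y$ and $w_k$ gives the normal equations

$$\mathbb E\rho=0,\qquad y=W^\top\rho,\qquad \mathbb E[\rho\,y_k]=w_k/t_k.\tag{4}$$

For the second, note that the derivative along an affine map $g$ is $2\,\mathbb E[g^\top(y-W^\top\rho)]$, and take $g=y-W^\top\rho$.

Put $A=I+WW^\top$. Then $x-b=\rho+Wy=A\rho$, and $Aw_k=t_kw_k$ by Step 1. Taking the mean of $x-b=A\rho$, and then its inner product with $w_k$, gives

$$b=m,\qquad y_k=w_k^\top(x-m)/t_k.\tag{5}$$

Consequently

$$Cw_k=\mathbb E\big[(x-m)\,t_ky_k\big]=t_kA\,\mathbb E[\rho\,y_k]=Aw_k=t_kw_k.\tag{6}$$

**Step 3: No unused eigenvalue exceeds any $t_k$.** For any $W$ with orthogonal columns, define $b$ and $y$ by (5) and set $s_k^2=1/t_k$. These parameters depend continuously on $W$, and at our local minimum they are the actual ones. By orthogonality,

$$\|\rho\|^2+\|y\|^2=\|x-m\|^2+\sum_k\left(t_ky_k^2-2y_k\,w_k^\top(x-m)\right),$$

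so their energy is

$$\mathcal L=\operatorname{tr}C+\kappa+\sum_k\left(\log t_k-\frac{w_k^\top Cw_k}{t_k}\right).\tag{7}$$

At the local minimum, let $e$ be a unit eigenvector of $C$, with eigenvalue $\lambda$, that is orthogonal to all the columns. Replace any one column $w_k$, zero or not, by $w_k+\sqrt h\,e$ with $h\ge0$. The columns stay orthogonal, and by (6) the $k$-th summand of (7) becomes

$$\log(t_k+h)-\frac{t_k(t_k-1)+\lambda h}{t_k+h}.$$

Its derivative at $h=0$ is $1-\lambda/t_k$, which must be nonnegative. Hence $\lambda\le t_k$ for every $k$.

**Conclusion of (a).** Order the columns so that $t_1\ge\dots\ge t_\kappa$, and let $p$ be the number of nonzero ones. By Steps 1 and 2 these extend to an orthogonal eigenbasis of $C$. Their eigenvalues are $t_1,\dots,t_p>1$, and by Step 3 all the remaining eigenvalues are at most $t_\kappa$. Thus $t_k=\lambda_k$ for $k\le p$. If $p<\kappa$ then $t_\kappa=1$, so $\lambda_k\le1=t_k$ for $p<k\le\kappa$. Hence $t_k=\max(\lambda_k,1)=\tau_k$ for all $k\le\kappa$, and (6) and (7) give

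$$\mathcal L=\operatorname{tr}C+\kappa+\sum_k\big(\log\tau_k-(\tau_k-1)\big).\tag{8}$$

Every local minimum therefore has the same energy. One of them is global, so all of them are.

By (5) and (6), $\mathbb Ey_k=0$ and $\mathbb Ey_k^2=(t_k-1)/t_k=1-s_k^2$. Then (1) reads $\mathcal L=R+\kappa+\sum_k\log\tau_k$, and comparison with (8) gives the formula for $R$. This proves (2).

**Conclusion of (b).** The affine hull of the support is $m+\operatorname{range}C$, so $C$ has rank $r$. Since $\gamma<\lambda_r$, we have $\tau_k=\lambda_k>\gamma$ for $k\le r$ and $\tau_k=\gamma$ for $k>r$. Substituting into (2) gives all the claims about local minima, including

$$R=\sum_{k\le r}\lambda_k-\sum_{k\le r}(\lambda_k-\gamma)=r\gamma.$$

Finally, take any parameters with fewer than $r$ active dimensions. Some unit vector $e\in\operatorname{range}C$ is orthogonal to $w_k$ for every active $k$. Then $e^\top\rho$ differs from $e^\top x$ by an almost sure constant, so

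$$R\ge\mathbb E(e^\top\rho)^2\ge e^\top Ce\ge\lambda_r.\qquad\blacksquare$$
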